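# Korn's inequality for convex cones and existence theorems for multiple integrals with vector valued cost

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $G\subset\mathbb R^n$ be a bounded Lipschitz domain, let $Y=\mathbb R^m$, and let $M$ be the space of $m\times n$ matrices. We study the control system

$$Dy(t)=f(t,y(t),u(t)),\qquad u(t)\in U(t,y(t))\quad\text{a.e. in }G,\tag{0.1}$$

where $u$ is measurable and $y\in W^{1,1}(G;Y)$ has prescribed boundary values. The cost

$$I(y,u)=\int_G g(t,y(t),u(t))\,dt\tag{0.2}$$

lies in a Euclidean space $X\ne\{0\}$, ordered by a cone $C$ with $C\cap(-C)=\{0\}$ and $C-C=X$. Cones are closed and convex unless they are called wave cones. A solution is *optimal* if no solution has a different cost which is smaller in this order.

For $n=1$, Olech [14] proved that optimal solutions exist for data which are only measurable in $t$. He assumed that the sets

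$$Q(t,y)=\{(g(t,y,u)+c,\ f(t,y,u)) : u\in U(t,y),\ c\in C\}\subset X\times M\tag{0.3}$$

are convex and depend upper semicontinuously on $y$. His growth condition says that, for each $d$ in the relative interior of the polar of a cone $\Gamma$, there is an integrable $\varphi_d$ with

$$\langle d,q\rangle\le\varphi_d(t)\qquad\text{for } q\in Q(t,y).\tag{0.4}$$

Thus $\Gamma$ lists the directions in which $Q$ may be unbounded. Olech takes $\Gamma=C\times\{0\}$, so that the cost is superlinear in every direction of the velocity. Superlinearity is also the usual hypothesis for multiple integrals, as in [15]. For its history see [5].

We determine all the cones that can be used. Suppose that $\Gamma\cap(X\times\{0\})=C\times\{0\}$, and keep the assumptions of convexity and semicontinuity. Then

*condition (0.4) guarantees existence if and only if $\Gamma$ contains no line and no point $(x,A)$ with $A$ of rank one* (Theorem 2).

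If $n=1$ or $m=1$, this leaves only Olech's cone. Otherwise the cost may grow linearly, or vanish, on an open set of directions. We also show that growth may be waived on a cone $K\subset M$ containing lines, at the price of a logarithm outside $K$, exactly when $K$ has no matrix of rank one (Theorem 3).

Two results of independent interest lie behind this. The first extends Olech's principal lemma to several variables. Its hypothesis is the absence of rank-one lines, so the gradients need not be bounded in $L^1$. The second is a Korn inequality (Theorem 1): *for every cone $K\subset M$ without rank-one matrices there is $p_0>1$ such that*

$$\|Dy\|_{L^p(\mathbb R^n)}\le c_p\,\|\operatorname{dist}(Dy,K)\|_{L^p(\mathbb R^n)},\qquad 1<p\le p_0,\tag{0.5}$$

*for all compactly supported $y\in W^{1,1}$.* The same proof applies to homogeneous constant coefficient systems of any order. Their solutions with values in a line-free cone avoiding the wave cone satisfy a reverse Hölder inequality (Corollary 2).

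When $K$ is a subspace, (0.5) is the classical inequality of Korn and Calderón–Zygmund. The theorems of Alberti [1] and De Philippis–Rindler [7] exclude singular measures with values in a cone avoiding the wave cone, but give no estimate. Higher integrability was proved by De Philippis, Palmieri and Rindler [6] for cones close to an elliptic subspace. For particular operators and cones it was proved, often with sharp exponents, in [8], [12] and [17]. We know of no earlier proof for an arbitrary cone and a constraint of arbitrary order. Our exponent depends on the cone and is not claimed to be sharp. A different route to $W^{1,1}$ minimizers uses ellipticity of the integrand; see [11].

The closest work in method is that of Gennaioli and Rindler [10]. They describe concentrations under first order constraints by means of entropy dissipation along the heat flow. We borrow the idea of measuring concentration by such a dissipation. For first order constraints, which suffice when $\Gamma$ has no lines, our Proposition 3 is essentially a dual form of their theorem. Factoring out lines produces constraints of higher order. We handle these by a pointwise estimate for Poisson integrals (Proposition 1), in which the order plays no role.

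Section 1 contains the lemma and the inequalities. Section 2 treats orientor fields and gives the counterexamples. Section 3 returns to (0.1).

## 1. The principal lemma in several variables

Put $Z=X\times M$ and $R=\{(x,A)\in Z:\operatorname{rank}A\le1\}$. In this section $X=\{0\}$ is allowed. A cone is *proper* if it contains no line.

For a cone $\Gamma\subset Z$ let $V=\Gamma\cap(-\Gamma)$, and let $\pi$ be the orthogonal projection onto $V^\perp$. The cone $\pi\Gamma=\Gamma\cap V^\perp$ is proper. The polar $\Gamma^o=\{d:\langle d,z\rangle\le0\text{ on }\Gamma\}$ spans $V^\perp$, and we write $\operatorname{ri}\Gamma^o$ for its relative interior. Fix $d\in\operatorname{ri}\Gamma^o$ and move it slightly, in both senses, along the vectors of a basis of $V^\perp$. This gives finitely many $d_j\in\operatorname{ri}\Gamma^o$ with

$$|\pi z|\le c\,\big(\max_j\langle d_j,z\rangle-\langle d,z\rangle\big),\qquad z\in Z.\tag{1.1}$$

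Let $\Gamma_1$ be the closed convex hull of $\pi(\Gamma\cap R)$. Let $T$ be the orthogonal projection whose kernel is spanned by

$$\Gamma^\sharp=\{z\in\Gamma: z+z'\in R\text{ for some }z'\in\Gamma\}.$$

Since $V\subset\Gamma^\sharp$, we have $T=T\pi$.

**Lemma.** *Assume $V\cap R=\{0\}$. On an open set $G'\subset\mathbb R^n$ let $z_k=(x_k,Dy_k)$, where $x_k\in L^1_{loc}$ and $y_k\in W^{1,1}_{loc}$. Suppose that $y_k$ is bounded in $L^1_{loc}$, that $\int\eta x_k$ is bounded for each $\eta\in C_c^\infty(G')$, and that*

$$\langle d,z_k\rangle^+\ \text{ is locally uniformly integrable for each }d\in\operatorname{ri}\Gamma^o.\tag{1.2}$$

*Then, along a subsequence, $y_k$ converges in $L^1_{loc}$ and a.e., and $\pi z_k$ converges locally weakly\* to a measure $z\,dt+\sigma$, where:*

*1° $z\in L^1_{loc}$, and for a.e. $t$ the point $z(t)$ lies in the closed convex hull of the cluster points of $\pi z_k(t)$;*

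*2° $\sigma$ takes its values in $\Gamma_1$;*

*3° $Tz_k\to Tz$ weakly in $L^1_{loc}$.*

We first prove three propositions about a general linear constraint. Let $\mathbb A(\xi)$ and $\mathbb B(\xi)$ be real matrix functions, smooth and positively homogeneous of degree zero for $\xi\ne0$. The *wave cone* is the closed set $\Lambda=\bigcup_{\xi\ne0}\ker\mathbb A(\xi)$. We consider continuous, compactly supported vector functions $w,h$ on $\mathbb R^n$ whose Fourier transforms satisfy

$$\mathbb A\hat w=\mathbb B\hat h.\tag{1.3}$$

Let $H_s$ be the Poisson semigroup, with multiplier $e^{-s|\xi|}$, and put $w_s=H_sw$. The symbols $\nabla$ and $\Delta$ refer to all the variables $(s,t)$, and $\nabla w_{2s}$ is the gradient at height $2s$. Double integrals extend over $s>0$, $t\in\mathbb R^n$. We need two standard facts.

First, let $F\ge0$ be convex with $F(0)=0$, and put

$$J_s(F,w)=H_s[F(w_s)]-F(w_{2s})\ge0 .$$

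Its integral in $t$ is $a(s)-a(2s)$, where $0\le a(s)=\int F(w_s)\le\int F(w)$. The integral in $ds/s$ telescopes, so

$$\iint J_s(F,w)\,\frac{ds\,dt}{s}\le\log2\int F(w).\tag{1.4}$$

Second, let $w\not\equiv0$ take values in a proper cone $K$. Let $\Theta$ be of class $C^2$ near $K\setminus\{0\}$, with $\Theta(0)=0$ and $|D^j\Theta(z)|\le c|z|^{1-j}$ for $j=0,1,2$ on bounded parts of $K$. Then

$$\int\Theta(w)=\lim_{s\to\infty}\int\Theta(w_s)+\iint s\,\Delta[\Theta(w_s)]\,ds\,dt,\tag{1.5}$$

provided that the positive or the negative part of the last integrand is integrable (compare [18, Ch. IV]). Indeed, properness gives $|\nabla^jw_s|\le cs^{-j}H_s|w|\le cs^{-j}|w_s|$. Hence $a(s)=\int\Theta(w_s)$ is bounded, $a(0+)=\int\Theta(w)$, and $a''=\int\Delta[\Theta(w_s)]\,dt$. The proviso makes $a$ a difference of bounded convex functions. Such functions satisfy $a(0+)-a(\infty)=\int_0^\infty sa''\,ds$.

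Finally, write $o_s(h)(t)=\big(H_s|h_s-h_{2s}(t)|\big)(t)$.

**Proposition 1.** *Let $\Sigma$ be a compact set of unit vectors disjoint from $\Lambda$, and assume (1.3). Wherever $w_{2s}(t)$ is a positive multiple of an element of $\Sigma$,*

$$s^2|\nabla w_{2s}|^2\le c\,(H_s|w_s|)\,J_s(|\cdot|,w)+c\,o_s(h)^2,\tag{1.6}$$

*with $c$ depending only on $\mathbb A,\mathbb B,\Sigma$. Also, $s|\nabla h_{2s}|\le c\,o_s(h)$ for every $h$.*

*Proof.* Let $b(\xi)$ be smooth away from $0$ and positively homogeneous of degree one. The kernel with multiplier $b(\xi)e^{-|\xi|}$ is $O((1+|t|)^{-n-1})$. To see this, use a smooth dyadic partition of unity. The piece with $|\xi|\sim2^j$, $j\le0$, contributes at most $c2^{j(n+1)}(1+2^j|t|)^{-n-2}$, and the high frequencies contribute a Schwartz function. By scaling, the kernel with multiplier $sb(\xi)e^{-s|\xi|}$ is dominated by a constant times the kernel of $H_s$. Its integral is zero. Since $h_{2s}=H_sh_s$, this proves the last assertion.

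Now fix $(s,t)$ and let $e\in\Sigma$ be the direction of $w_{2s}(t)$. Write $w=\alpha e+w'$ with $w'\perp e$. By (1.3),

$$\hat\alpha\,\mathbb Ae=\mathbb B\hat h-\mathbb A\hat w' .$$

The vector $\mathbb A(\xi)e$ never vanishes. Therefore $\hat w=b_1\hat w'+b_2\hat h$, where $b_1,b_2$ have degree zero and are smooth on the sphere, uniformly in $e\in\Sigma$. The kernel bound gives

$$s|\nabla w_{2s}|\le cH_s|w'_s|+c\,o_s(h).$$

Moreover $|w_s'|^2\le2|w_s|\,(|w_s|-\langle w_s,e\rangle)$, and $H_s\langle w_s,e\rangle=|w_{2s}|$ at the point $t$. The Cauchy–Schwarz inequality yields (1.6). ∎

Let $0<\varepsilon\le1$. Call $\Phi\in C^1[0,\infty)\cap C^2(0,\infty)$ *$\varepsilon$-admissible* if

$$\Phi(0)=0,\qquad \Phi''\text{ is nonincreasing},\qquad 0\le r\Phi''(r)\le\varepsilon\Phi'(r).$$

The powers $r^p$ with $1\le p\le1+\varepsilon$ are examples. Every such $\Phi$ satisfies $\Phi(2r)\le4\Phi(r)$.

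**Proposition 2.** *Let $K$ be a proper cone with $K\cap\Lambda=\{0\}$. There are $\varepsilon>0$ and $c$ such that*

$$\int\Phi(|w|)\le c\int\Phi(|h|)$$

*whenever $\Phi$ is $\varepsilon$-admissible, $w$ takes values in $K$, and (1.3) holds.*

*Proof.* The constants below do not depend on $\Phi$ or $\varepsilon$. We may assume $w\not\equiv0$, so that $w_s\in K\setminus\{0\}$ everywhere. Choose a linear form $\ell$ with $\ell(z)\ge|z|$ on $K$. Let $h^i$ run through those positive and negative parts of the coordinates of $h$ which are not identically zero. Put

$$\rho=\ell(w)+\sum_i h^i .$$

Since $H_s|w_s|\le\ell(w_{2s})\le c|w_{2s}|$, Proposition 1 gives

$$s^2|\nabla\rho_{2s}|^2\le c\,|w_{2s}|\,J_s(|\cdot|,w)+c\sum_i o_s(h^i)^2.\tag{1.7}$$

We multiply this by $\Phi''(\rho_{2s})$ and estimate the two kinds of terms. As $\rho_{2s}\ge|w_{2s}|$, admissibility and the tangent inequality for $\Phi$ give

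$$\Phi''(\rho_{2s})\,|w_{2s}|\,J_s(|\cdot|,w)\le\varepsilon\,\Phi'(|w_{2s}|)\big(H_s|w_s|-|w_{2s}|\big)\le\varepsilon J_s(\Phi(|\cdot|),w).\tag{1.8}$$

Next let $r_0=h^i_{2s}(t)$. Since $\Phi''$ is nonincreasing,

$$\Phi(r)-\Phi(r_0)-\Phi'(r_0)(r-r_0)\ge\tfrac12\Phi''(r_0)\big((r_0-r)^+\big)^2,\qquad r\ge0 .$$

Insert $r=h^i_s$ and apply $H_s$ at $t$. The mean of $(r_0-h^i_s)^+$ is $\frac12o_s(h^i)$, and $r_0\le\rho_{2s}(t)$. Hence

$$\Phi''(\rho_{2s})\,o_s(h^i)^2\le8J_s(\Phi,h^i).\tag{1.9}$$

We have $\Delta[\Phi(\rho_s)]=\Phi''(\rho_s)|\nabla\rho_s|^2$. Also $\int\rho_s=\int\rho$, and $\rho_s\to0$ uniformly as $s\to\infty$. Thus (1.5), (1.7)–(1.9) and (1.4) imply

$$\int\Phi(|w|)\le\int\Phi(\rho)\le\Phi'(0)\int\rho+c\varepsilon\int\Phi(|w|)+c\int\Phi(|h|).$$

Letting $\xi\to0$ along a ray in (1.3) gives $\mathbb A(\xi)\int w=\mathbb B(\xi)\int h$. Because $\int w\in K$ and $K\cap\Lambda=\{0\}$, it follows that $\int\rho\le c\int|h|$. Since $\Phi'(0)r\le\Phi(r)$, it remains only to choose $\varepsilon$ with $c\varepsilon\le\frac12$. ∎

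Let $B$ be the closed unit ball of the space on which $\mathbb A$ acts.

**Proposition 3.** *Let $\psi$ be a smooth concave function which is negative on $\Lambda\cap B$. For $0<\theta\le\frac12$ put $\beta(r)=1-(1+r)^{-\theta}$. If $v\in L^1$ has compact support and $\mathbb A\hat v=0$, then*

$$\int\beta(|v|)\,|v|\,\psi(v/|v|)\le c\,\theta\int|v|,\tag{1.10}$$

*where $c$ depends only on $\psi$ and $\mathbb A$.*

*Proof.* By mollification we may take $v$ continuous, and we may assume $v\not\equiv0$. The function $w=(|v|,v)$ takes values in the proper cone $\{(r,z):r\ge|z|\}$. It satisfies a constraint (1.3) with $h=0$ and wave cone $\mathbb R\times\Lambda$.

On the half-space write $\rho=H_s|v|$ and $e=v_s/\rho\in B$. Since $\rho$ and $\rho e$ are harmonic, every smooth $\chi$ satisfies

$$\Delta[\rho\chi(e)]=\rho\sum_jD^2\chi(e)(\partial_je,\partial_je).$$

Taking $\chi=|e|^2$ in (1.5), we find

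$$\iint s\,\rho|\nabla e|^2\le\tfrac12\int|v|.\tag{1.11}$$

Choose $\kappa>0$ so that the open set $O=\{\psi<-2\kappa\}$ contains $\Lambda\cap B$. Proposition 1 applies where $e\notin O$. Together with (1.4) it gives

$$\iint_{\{e\notin O\}}s\,\frac{|\nabla\rho|^2}{\rho}\le c\int|v|.\tag{1.12}$$

Put $\Theta=\beta(\rho)\rho\,\psi(e)$. By concavity of $\psi$,

$$\Delta\Theta\le(2\beta'+\rho\beta'')\,\psi(e)|\nabla\rho|^2+2\rho\beta'\langle\nabla\rho,\nabla[\psi(e)]\rangle .$$

Here $\frac12\beta'\le2\beta'+\rho\beta''\le2\beta'$ and $\rho\beta'\le\theta$. The second term is at most $\kappa\beta'|\nabla\rho|^2+c\beta'\rho^2|\nabla e|^2$. Where $e\in O$, the first term is at most $-\kappa\beta'|\nabla\rho|^2$. Consequently

$$\Delta\Theta\le c\theta\Big(\rho|\nabla e|^2+1_{\{e\notin O\}}\frac{|\nabla\rho|^2}{\rho}\Big).$$

The limit in (1.5) vanishes because $\beta(0)=0$. Now (1.11) and (1.12) give (1.10). ∎

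*Proof of the lemma.* As $V\cap R=\{0\}$, the map $(x,a)\mapsto\pi(x,a\otimes\xi)$ is injective for $\xi\ne0$. Let $\mathbb A(\xi)$ be the orthogonal projection of $V^\perp$ whose kernel is the range of this map. It is smooth in $\xi$, and

$$\Lambda=\pi R,\qquad \pi\Gamma\cap\Lambda=\pi(\Gamma\cap R).$$

If $x,y$ have compact support and $v=\pi(x,Dy)$, then $\mathbb A\hat v=0$. A smooth left inverse of the injective map recovers $Dy$ from $v$ by a multiplier of degree zero. It also gives

$$y=E*v,\qquad |E(t)|\le c|t|^{1-n}.\tag{1.13}$$

Let $0\le\eta\in C_c^\infty(G')$. Integration by parts shows that $\int\eta z_k$ is bounded. By (1.1) and (1.2), $\eta\pi z_k$ is bounded in $L^1$. So is

$$v_k=\pi\big(\eta x_k,D(\eta y_k)\big)=\eta\,\pi z_k+\pi(0,y_k\otimes D\eta).$$

Convolution with a locally integrable kernel is compact between $L^1$ spaces of bounded sets. By (1.13) we may therefore assume that $y_k$ converges in $L^1_{loc}$ and a.e.

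We now use the representation theorem of [2]. Along a subsequence there are probability measures $\nu_t$, and a concentration measure $\mu\ge0$ on $G'\times\{|e|=1\}$, such that

$$F(\pi z_k)\,dt\ \rightharpoonup\ \Big(\int F\,d\nu_t\Big)dt+\int F^\infty(e)\,\mu(\cdot,de)$$

whenever $F$ is continuous and $F(re)/r\to F^\infty(e)$ uniformly on the unit sphere as $r\to\infty$. Put $z(t)=\int q\,\nu_t(dq)$ and $\sigma=\int e\,\mu(\cdot,de)$. For a.e. $t$ the Young measure $\nu_t$ is carried by the cluster points of $\pi z_k(t)$ (see [3]). This proves 1°. By (1.2), $\mu$ is carried by $G'\times\pi\Gamma$.

The difference $v_k-\eta\pi z_k$ converges in $L^1$, so $v_k$ has concentration measure $\eta\mu$. Apply (1.10) to $v_k$, let $k\to\infty$, and then let $\theta\to0$. The Young measure term disappears by dominated convergence. We obtain

$$\int\eta(t)\psi(e)\,d\mu\le0\tag{1.14}$$

for every $\psi$ as in Proposition 3.

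We claim that (1.14) also holds for each continuous $\chi$ on $\pi\Gamma\cap B$ with the following property: $\sum\lambda_i\chi(e_i)\le0$ whenever a convex combination $\sum\lambda_ie_i$ of points of $\pi\Gamma\cap B$ lies in $\Lambda$.

Fix $\delta>0$. For $q\in\Lambda\cap B$, the ray $\{q\}\times[\delta,\infty)$ misses the compact convex hull of the graph of $\chi$. So there is an affine majorant of $\chi$ which is less than $\delta$ at $q$. By compactness, the minimum of finitely many such majorants is less than $\delta$ on all of $\Lambda\cap B$. Mollifying it and subtracting $2\delta$ gives a function $\psi$ as in Proposition 3 with $\psi\ge\chi-3\delta$. The claim follows.

The functions $\chi=\langle d,\cdot\rangle$ with $d\in\Gamma_1^o$ have the stated property, and this proves 2°. So does $\chi=|T\cdot|$, because each term $\lambda_ie_i$ of such a combination belongs to $\Gamma^\sharp$. Hence $Te=0$ for $\mu$-almost all $(t,e)$. Taking $F=(|T\cdot|-N)^+$ and letting $N\to\infty$, we see that $Tz_k$ is locally uniformly integrable. Since $T\sigma=0$, this proves 3°. ∎

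When there are no rank-one directions, Proposition 2 gives a quantitative statement.

**Theorem 1.** *Let $K\subset M$ be a cone containing no matrix of rank one, and let $\pi$ be the orthogonal projection with kernel $K\cap(-K)$. There are $\varepsilon>0$ and $c$ such that*

$$\int\Phi(|\pi Dy|)\le c\int\Phi\big(\operatorname{dist}(Dy,K)\big)\tag{1.15}$$

*for all $\varepsilon$-admissible $\Phi$ and all compactly supported $y\in W^{1,1}(\mathbb R^n;Y)$. Inequality (0.5) holds with $p_0=1+\varepsilon$. If a cone contains a matrix of rank one, then (0.5) fails for it for every $p>1$.*

*Proof.* The function $\Phi(\operatorname{dist}(\cdot,K))$ is convex. By mollification, Jensen's inequality and Fatou's lemma, it suffices to treat smooth $y$.

Take $\mathbb A$ as in the last proof, with $X=\{0\}$ and $\Gamma=K$. The proper cone $\pi K$ meets $\Lambda$ only at $0$. Let $w$ be the point of $\pi K$ nearest to $\pi Dy$, and put $h=w-\pi Dy$. Then $\mathbb A\hat w=\mathbb A\hat h$ and $|h|=\operatorname{dist}(Dy,K)$. Proposition 2 and the inequality $\Phi(2r)\le4\Phi(r)$ give (1.15).

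Since $Dy$ is obtained from $\pi Dy$ by a smooth multiplier of degree zero, the Calderón–Zygmund theorem gives (0.5).

If $0\ne a\otimes\xi\in K$, take $y_k=\eta(t)\,\tau(k\langle\xi,t\rangle)\,a$. Here $\tau$ is smooth and increases from $0$ to $1$, and $\eta\ge0$ is a test function with $\eta(0)>0$. Then $\operatorname{dist}(Dy_k,K)\le|a||D\eta|$, while $\|Dy_k\|_p\to\infty$. ∎

**Corollary 1.** *Let $P\subset M$ be nonempty, closed and convex. Consider $L^1$-bounded families of functions $y\in W^{1,1}_{loc}(G)$ with $Dy\in P$ a.e.*

*(i) All such families are precompact in $L^1_{loc}$ if and only if $P$ contains no line of rank-one direction.*

*(ii) They are all bounded in $W^{1,p}_{loc}$ for some $p>1$ if and only if $P$ contains no half-line of rank-one direction.*

*Proof.* Necessity follows by adding $\sin(k\langle\xi,t\rangle)\,a$, or $\tau(k\langle\xi,t-t_0\rangle)\,a$ with $t_0\in G$, to an affine map.

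For sufficiency, let $\Gamma$ be the asymptotic cone of $P$. Each $d\in\operatorname{ri}\Gamma^o$ is bounded above on $P$, so the lemma gives (i).

In (ii), compactness of the set of unit rank-one matrices gives finitely many $d_i\in\operatorname{ri}\Gamma^o$ such that $K=\{A:\langle d_i,A\rangle\le0\text{ for all }i\}$ contains none of them. By Hoffman's bound for linear inequalities, $\operatorname{dist}(\cdot,K)$ is bounded on $P$. By (1.13) the family is bounded in $L^p_{loc}$ for $p<n/(n-1)$. Now apply (0.5) to $\eta y$ with a cutoff $\eta\ge0$. ∎

**Corollary 2.** *Let $\mathcal A=\sum_{|\alpha|=l}A_\alpha\partial^\alpha$, $l\ge1$, have real constant coefficients. Let $K$ be a proper cone such that $\sum\xi^\alpha A_\alpha e\ne0$ for all real $\xi\ne0$ and all $e\in K\setminus\{0\}$. There are $p>1$ and $c$ such that every $K$-valued finite measure $w$ with $\mathcal Aw=0$ in the ball $B_2\subset\mathbb R^n$ has a density in $B_1$ satisfying*

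$$\|w\|_{L^p(B_1)}\le c\,|w|(B_2).$$

*Proof.* Mollify $w$ and take a cutoff $\eta\ge0$ equal to $1$ on $B_1$. Then $\mathcal A(\eta w)=\sum_{|\alpha|<l}\partial^\alpha h_\alpha$, where $h_\alpha\in C_c^\infty(B_2)$ and $\|h_\alpha\|_1\le c|w|(B_2)$.

Pairing with monomials shows that the $h_\alpha$ of lowest order have mean zero. Bogovskiĭ's operator writes each of them as the divergence of a field in $C_c^\infty(B_2)$. Its kernel is $O(|t-t'|^{1-n})$ by [9, Ch. III], so it maps $L^1$ into $L^p$ for $p<n/(n-1)$. After $l$ such steps,

$$\mathcal A(\eta w)=\sum_{|\alpha|=l}\partial^\alpha h_\alpha,\qquad\|h_\alpha\|_p\le c|w|(B_2).$$

Dividing the Fourier transform by $i^l|\xi|^l$ gives (1.3), and Proposition 2 applies. ∎

**Remark 1.** For $n=1$ and $X=\{0\}$ the cone must be proper, and $\Gamma_1=\Gamma^\sharp=\Gamma$. Suppose $z_k(t)$ lies in a closed convex set $P(t)$ with $P(t)+\Gamma=P(t)$. Then the absolutely continuous part of $\sigma$ can be moved into $z$ without leaving $P(t)$. On compact subintervals, 1°–3° then give the three conclusions of the lemma in [14].

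In several variables the limit need not have bounded variation. The mollifications of the complex function $1/\zeta$ satisfy $\bar\partial y\ge0$, and this cone has no rank-one line.

**Remark 2.** A restriction on $p$ in (0.5) is necessary. For $n\ge2$, the Hessian of $|t|^{3/2}$ lies in the cone of symmetric matrices with $0\le\lambda_{\max}\le2\lambda_{\min}$, but it is not in $L^{2n}_{loc}$.

Nor can (0.5) always be derived from a quadratic form and Plancherel's theorem. Let $K$ be generated by the three matrices $A_i$ obtained by permuting the entries of $\operatorname{diag}(2,2,-1)$. It contains no matrix of rank one. Yet every quadratic form $q$ satisfies $\sum q(A_i)=9\sum q(e_i\otimes e_i)$. So no $q$ is positive on $K\setminus\{0\}$ and nonpositive on the rank-one matrices.

## 2. Existence for orientor fields

We return to the ordered space $X\ne\{0\}$. Let $Q$ assign a subset of $Z$, possibly empty, to each $(t,y)\in G\times Y$. We assume:

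**(A)** For a.e. $t$ the graph of $Q(t,\cdot)$ is closed, its values are convex, and $Q(t,y)+(C\times\{0\})=Q(t,y)$.

A *solution* is a pair $\omega=(x,y)\in L^1(G;X)\times W^{1,1}(G;Y)$ with

$$(x(t),Dy(t))\in Q(t,y(t))\quad\text{a.e. in }G.\tag{2.1}$$

Its cost is $I(\omega)=\int_Gx$. Fix $y_0\in W^{1,1}$ and a subset $S$ of $y_0+W_0^{1,1}$ which is relatively closed under convergence in $L^1$. The class $\Omega$ of all solutions with $y\in S$ is called *admissible*. Optimality is understood within $\Omega$.

**Theorem 2.** *Let $\Gamma\subset Z$ be a cone with $\Gamma\cap(X\times\{0\})=C\times\{0\}$. The following are equivalent.*

*(i) $\Gamma$ contains no line and no point $(x,A)$ with $A$ of rank one.*

*(ii) Every nonempty admissible class has an optimal element whenever $Q$ satisfies (A) and, for each $d\in\operatorname{ri}\Gamma^o$, there is $\varphi_d\in L^1(G)$ with*

$$\langle d,q\rangle\le\varphi_d(t)\qquad\text{for a.e. }t,\text{ all }y,\text{ and all }q\in Q(t,y).\tag{2.2}$$

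Put $\Psi(r)=r\log(1+r)$.

**Theorem 3.** *Let $K\subset M$ be a cone, possibly containing lines. The following are equivalent.*

*(i) $K$ contains no matrix of rank one.*

*(ii) Every nonempty admissible class with $\Psi(|Dy_0|)\in L^1(G)$ has an optimal element whenever $Q$ satisfies (A) and, for each $d\in\operatorname{int}C^o\subset X$, there is $\varphi_d\in L^1(G)$ with*

$$\langle d,x\rangle+\Psi\big(\operatorname{dist}(A,K)\big)\le\varphi_d(t)\qquad\text{for a.e. }t,\text{ all }y,\text{ and all }(x,A)\in Q(t,y).\tag{2.3}$$

In both theorems the proof gives an optimal element whose cost is at most that of any prescribed $\omega_0\in\Omega$. We prove sufficiency first. Necessity follows from Examples 1 and 2.

*Proof of Theorem 2, (i) ⇒ (ii).* Here $\pi$ is the identity and $\Gamma_1=C\times\{0\}$. Fix $d=(d',d'')\in\operatorname{int}\Gamma^o$. The form $\gamma=-\langle d',\cdot\rangle$ is positive on $C\setminus\{0\}$. Hence any minimizer of $\gamma(I)$ on

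$$\Omega_0=\{\omega\in\Omega:I(\omega)\le I(\omega_0)\}$$

is optimal in $\Omega$.

On $\Omega_0$ the quantity $\gamma(I)$ is bounded above, and $\int Dy=\int Dy_0$. Integrating (1.1) and using (2.2), we find that $(x,Dy)$ is bounded in $L^1(G)$ on $\Omega_0$.

Let $(x_k,y_k)$ be a minimizing sequence. Extend $x_k$ and $\tilde y_k=y_k-y_0$ by zero to $\mathbb R^n$. Poincaré's inequality and (2.2) show that these extensions satisfy the hypotheses of the lemma. By 2°, along a subsequence,

$$\tilde y_k\to\tilde y\ \text{ in }L^1\text{ and a.e.},\qquad (x_k,D\tilde y_k)\rightharpoonup(x,A)\,dt+(\sigma,0),$$

where $\sigma$ is $C$-valued. Thus $D\tilde y=A\in L^1(\mathbb R^n)$. Since $\tilde y$ vanishes outside the Lipschitz domain $G$, it belongs to $W_0^{1,1}(G)$. Hence $y=y_0+\tilde y\in S$.

For a.e. $t\in G$, the cluster points of $(x_k(t),Dy_k(t))$ lie in the closed convex set $Q(t,y(t))$. By 1°, $(x,y)$ is a solution. Finally,

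$$I(x,y)=\lim I(x_k,y_k)-\sigma(\mathbb R^n)\le\lim I(x_k,y_k).$$

So $(x,y)$ belongs to $\Omega_0$ and minimizes $\gamma(I)$ there. ∎

*Proof of Theorem 3, (i) ⇒ (ii).* Fix $d\in\operatorname{int}C^o$, put $\gamma=-\langle d,\cdot\rangle$, and take a minimizing sequence as before. Inequality (1.1) for the cone $C$ shows that $x_k$ is bounded in $L^1$. It suffices to prove that $D\tilde y_k$ is uniformly integrable. Indeed, (1.2) then holds for $\Gamma=C\times\{0\}$, and the preceding argument applies.

Use (2.3) with $\delta d$ in place of $d$, for arbitrarily small $\delta>0$. It shows that $\Psi(\operatorname{dist}(Dy_k,K))$ is uniformly integrable. So is $\Psi(r_k)$, where $r_k=\operatorname{dist}(D\tilde y_k,K)$. We can therefore choose numbers $N_j\ge1$ with

$$N_{j+1}\ge2N_j,\qquad\sup_k\int r_k\log(1+r_k/N_j)\le2^{-j}.$$

With $\varepsilon$ from Theorem 1, define $\Phi$ by $\Phi(0)=0$ and

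$$\Phi'(r)=\frac2\varepsilon e^{1/\varepsilon}+\sum_j\log(1+r/N_j).$$

Then $\Phi''$ decreases and $r\Phi''(r)=\sum_jr/(N_j+r)$. A term with $r/N_j\ge e^{1/\varepsilon}$ is at most $\varepsilon\log(1+r/N_j)$. The remaining terms have sum at most $2e^{1/\varepsilon}$. Thus $\Phi$ is $\varepsilon$-admissible. Also $\int\Phi(r_k)$ is bounded, and $\Phi(r)/\Psi(r)\to\infty$ as $r\to\infty$.

By (1.15), $\int\Phi(|\pi D\tilde y_k|)$ is bounded. Cutting at a large height, we write $\pi D\tilde y_k$ as a bounded function plus one which is small in $L\log L(G)$, uniformly in $k$. The multiplier which recovers $D\tilde y_k$ is bounded on $L^2$, and from $L\log L(G)$ to $L^1(G)$ by [4]. Hence $D\tilde y_k$ is uniformly integrable. ∎

Both counterexamples have $y_0=0$, $S=W_0^{1,1}$ and

$$Q(t,y)=\{(x,A):A\in U,\ x\ge\langle A,A_0\rangle x_0+L(t,y,A)\,c_0\},$$

where $c_0\in C\setminus\{0\}$, $|A_0|=1$ and $L\ge0$. Since $\int Dy=0$, the least cost belonging to a given $y$ is $c_0\int L(t,y,Dy)$. So there is no optimal element if $\int L$ is always positive and has infimum zero.

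**Example 1.** Suppose $(x_0,A_0)\in\Gamma$, where $A_0=a\otimes\xi$ and $|a|=|\xi|=1$. Take $0\le\eta\in C_c^\infty(G)$ with $|D\eta|\le1$ and $\eta(t_0)>0$. Put

$$y^*=\eta\,1_{\{\langle\xi,t-t_0\rangle>0\}}\,a,\qquad L=|y-y^*(t)|,\qquad U=\{A:\operatorname{dist}(A,[0,\infty)A_0)\le1\}.$$

Then (A) holds. The sets $Q(t,y)$ lie within a fixed distance of $\Gamma$, so (2.2) holds too.

The functions $\eta\,\tau(k\langle\xi,t-t_0\rangle)\,a$ have gradients in $U$ and tend to $y^*$ in $L^1$. But $y^*\notin W^{1,1}$, so there is no optimal element. If $A_0\in K$ and we take $x_0=0$, the same field satisfies (2.3). This completes the proof of Theorem 3.

**Example 2.** Suppose $\Gamma$ contains the line spanned by $(x_0,A_0)$. Since $C$ is proper, $A_0\ne0$. By Example 1 we may assume $\operatorname{rank}A_0\ge2$. Let $\pi_0$ be the orthogonal projection of $M$ onto $A_0^\perp$.

We use Ornstein's theorem [16] in the form for systems proved in [13]. An $L^1$ estimate on test functions between homogeneous constant coefficient operators of the same order holds only if the estimated operator factors linearly through the other. So no estimate $\|Dy\|_1\le c\|\pi_0Dy\|_1$ is valid.

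After scaling, we obtain test functions $\phi_j$ with disjoint supports in a compact subset of $G$ such that

$$\|D\phi_j\|_1=1,\qquad\|\phi_j\|_1+\|\pi_0D\phi_j\|_1\le2^{-j}.$$

Then $y^*=\sum\phi_j$ is not in $W^{1,1}$, while $A^*=\pi_0Dy^*$ is integrable. Choose a convex superlinear $F$ on $[0,\infty)$, with $F(0)=0$ and $F>0$ elsewhere, such that $F(|A^*|)\in L^1$. Put

$$U=M,\qquad L=F(|\pi_0A-A^*(t)|).$$

Each $d\in\operatorname{ri}\Gamma^o$ annihilates $(x_0,A_0)$ and is negative on $(c_0,0)$. Hence (2.2) holds with $\varphi_d=c_d+|d||A^*|$, and (A) is clear.

Along the partial sums of $\sum\phi_j$ we have $\int L\to0$. If $\int L=0$ for some $y\in W_0^{1,1}$, then $\pi_0D(y-y^*)=0$ in $\mathbb R^n$. Since $\operatorname{rank}A_0\ge2$, the Fourier transform gives $y=y^*$, which is impossible. This completes the proof of Theorem 2.

With $x_0=0$, the example also shows that $\Psi(r)$ cannot be replaced by $r$ in (2.3) when $K$ contains a line.

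## 3. Existence for control systems

Assume that $f$ and $g$ are measurable in $t$ and continuous in $(y,u)$. The controls lie in a Euclidean space, and $U$ has closed graph. With $S$ as in Section 2, let $\Omega$ consist of the solutions $(y,u)$ of (0.1) for which $y\in S$ and $g(\cdot,y,u)$ is integrable.

**Theorem 4.** *Suppose that the sets (0.3) satisfy (A) and that one of the following holds:*

*(a) condition (2.2) holds for a cone $\Gamma$ as in Theorem 2(i);*

*(b) condition (2.3) holds for a cone $K$ without rank-one matrices, and $\Psi(|Dy_0|)$ is integrable.*

*Then for each $\omega_0\in\Omega$ there is an optimal $\omega\in\Omega$ with $I(\omega)\le I(\omega_0)$.*

*Proof.* Each $(y,u)\in\Omega$ gives a solution of (2.1) with the same cost. Conversely, let $(x,y)$ solve (2.1) with $y\in S$. The set

$$\{(t,u):u\in U(t,y(t)),\ f(t,y(t),u)=Dy(t),\ g(t,y(t),u)\le x(t)\}$$

is Lebesgue⊗Borel measurable, and almost all its sections are nonempty. By Aumann's theorem it has a measurable selection $u$ (compare [14, Proposition 4]).

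The function $g(\cdot,y,u)$ is integrable. This follows from $g\le x$, the growth condition, and (1.1), applied to $\Gamma$ in case (a) and to $C$ in case (b). Thus $(y,u)\in\Omega$ and its cost is at most $\int x$. Apply this to the optimal solution given by Theorem 2 or Theorem 3. ∎

**Example.** For the classical problem of the calculus of variations, Theorem 2 takes the following form. Let $L(t,y,A)\in(-\infty,+\infty]$ be Lebesgue⊗Borel measurable, lower semicontinuous in $(y,A)$, and convex in $A$. Suppose that

$$L(t,y,A)\ge L_0(A)-\varphi(t),$$

where $\varphi$ is integrable and $L_0:M\to\mathbb R$ is convex, is not affine on any line, and satisfies

$$\lim_{r\to+\infty}\frac{L_0(r\,a\otimes\xi)}{r}=+\infty\qquad\text{for all }a\ne0,\ \xi\ne0.$$

Then $\int_GL(t,y,Dy)\,dt$ attains its minimum on every class $y_0+W_0^{1,1}$ on which it is not identically infinite. To see this, take for $Q(t,y)$ the epigraph of $L(t,y,\cdot)$, and for $\Gamma$ the asymptotic cone of the epigraph of $L_0$.

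If lines are present, Theorem 3 can be used instead. It gives a minimizer under the same conditions on $L$ when the lower bound is replaced by

$$L\ge\operatorname{dist}(A,K)^q-\varphi(t),$$

where $q>1$, $y_0\in W^{1,q}$, and $K$ is any cone without rank-one matrices. By (0.5), this minimizer belongs to $W^{1,p}$ for some $p>1$, although no growth is required on $K$.

## References

[1] G. Alberti, Rank one property for derivatives of functions with bounded variation, Proc. Roy. Soc. Edinburgh Sect. A 123 (1993), 239–274.

[2] J.-J. Alibert and G. Bouchitté, Non-uniform integrability and generalized Young measures, J. Convex Anal. 4 (1997), 129–147.

[3] E. J. Balder, A general approach to lower semicontinuity and lower closure in optimal control theory, SIAM J. Control Optim. 22 (1984), 570–598.

[4] A. P. Calderón and A. Zygmund, On the existence of certain singular integrals, Acta Math. 88 (1952), 85–139.

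[5] L. Cesari, *Optimization—Theory and Applications*, Springer, 1983.

[6] G. De Philippis, L. Palmieri and F. Rindler, Higher integrability for measures satisfying a PDE constraint, Trans. Amer. Math. Soc. 377 (2024).

[7] G. De Philippis and F. Rindler, On the structure of $\mathcal A$-free measures and applications, Ann. of Math. 184 (2016), 1017–1039.

[8] E. B. Fabes and D. W. Stroock, The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations, Duke Math. J. 51 (1984), 997–1016.

[9] G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations*, 2nd ed., Springer, 2011.

[10] L. Gennaioli and F. Rindler, Concentration phenomena and the vanishing mass conjecture, preprint.

[11] F. Gmeineder, The sharp ellipticity threshold for $W^{1,1}$-regularity, arXiv:2609.29826.

[12] A. Guerra, B. Raiţă and M. Schrecker, Compensation phenomena for concentration effects via nonlinear elliptic estimates, Ars Inveniendi Analytica (2024).

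[13] B. Kirchheim and J. Kristensen, On rank one convex functions that are homogeneous of degree one, Arch. Ration. Mech. Anal. 221 (2016), 527–558.

[14] C. Olech, Existence theorems for optimal problems with vector-valued cost function, Trans. Amer. Math. Soc. 136 (1969), 159–180.

[15] C. Olech, Existence theorems for optimal control problems involving multiple integrals, J. Differential Equations 6 (1969), 512–526.

[16] D. Ornstein, A non-inequality for differential operators in the $L_1$ norm, Arch. Ration. Mech. Anal. 11 (1962), 40–49.

[17] D. Serre, Divergence-free positive symmetric tensors and fluid dynamics, Ann. Inst. H. Poincaré Anal. Non Linéaire 35 (2018), 1209–1234.

[18] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
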